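\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\FDP}{\mathrm{FDP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{Conjugate Gibbs Samplers Lose Multiplicity Control at Stationarity in Ultrahigh-Dimensional Kronecker Regression with Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian tensor regressions are commonly fitted by Gibbs samplers with Gaussian block updates, and uncertainty is read off the draws. We show that in ultrahigh dimensions this can fail completely, even when the data come from the prior and the chain starts from an exact posterior draw. Predictors are standard Gaussian, and the sampler reaches them through $J$ queries, each a Gaussian block draw or a product of the design with a vector. For every proper prior, and for continuous and binary responses, the marginal slopes then move by at most order $\{\log(nJ)/n\}^{1/2}$ in supremum norm, in units of the response scale, however many voxels there are. We apply this to sparse Kronecker priors with $p$ blocks, where $\log n=o(\log p)$, the local variances have tail index $a<1$, and the global scale lies in the sparse range. With bounded signal and $J=p^{o(1)}$, equal-width credible bands have coverage tending to zero. Selecting blocks by their estimated posterior probability of exceeding $n^{-1/2}$ then has false discovery proportion tending to one. For a single continuous response, no other covariates and a fixed block size, we find the exact trade-off: with $J=p^{\rho}$ queries the false discovery proportion is asymptotically at least $1-\rho^{a}$, and some sampler in the class attains this value.
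\end{abstract}

\noindent\textbf{keywords:} Bayesian tensor modeling; false discovery rate; Gibbs sampler; global--local shrinkage; mixed-type outcomes; query complexity; sparse Kronecker product decomposition

\section{Introduction}\label{sec:intro}

A brain image can contain millions of voxels, while a neuroimaging study often has only a few hundred subjects. Many voxels will therefore correlate with a clinical outcome by chance. A main attraction of Bayesian methods is that posterior probabilities can account for this multiplicity \citep{scott2010}. \citet{guhaniyogi2017} brought shrinkage priors to tensor regression, and \citet{wang2025two} developed them for mixed-type outcomes. \citet{wu2023} introduced the sparse Kronecker product decomposition (SKPD) for locating signal regions. \citet{wanghuang2025} combined the last two ideas in the Bayesian SKPD (BSKPD), with three-parameter beta-normal (TPBN) priors \citep{armagan2011} and P\'olya--Gamma augmentation \citep{polson2013}. They ask for a method that handles mixed responses, respects tensor structure, scales to ultrahigh dimensions, and quantifies uncertainty validly. Their case for scalability rests on closed-form Gibbs updates, whereas their theory concerns the exact posterior. Whether the draws of such a sampler inherit the calibration of the posterior is left open.

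Existing theory for these samplers mainly concerns convergence to stationarity. Geometric ergodicity has been proved for horseshoe-type priors by \citet{johndrow2020}, \citet{bhattacharya2022} and \citet{biswas2022}, and for P\'olya--Gamma samplers by \citet{nishimura2023}. \citet{biswas2022} also use couplings to certify a short burn-in on a large data set. On the negative side, \citet{rajaratnam2015} showed that the noise variance mixes slowly in certain regression samplers when predictors outnumber observations. Slow mixing of such a scalar can be treated by blocking or collapsing, and \citet{chin2026} is a recent example for the global scale. We know of no result that limits the inferences obtainable from a converged chain, uniformly over priors and blocking schemes.

In this paper we prove such a result for Gaussian predictors. We give the sampler every advantage: the truth is drawn from its own prior, and it starts from an exact posterior draw. We count the number $J$ of Gaussian block draws and design--vector products that it makes. For BSKPD, $J$ is proportional to the number of sweeps. There are three main results.

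(a) For every proper prior, the chain moves the marginal slopes by at most order $\{\log(nJ)/n\}^{1/2}$ in supremum norm, in units of the response scale (Theorem~\ref{thm:conf}). In effect it corrects for about $nJ$ comparisons, whatever the size of the image.

(b) Consider BSKPD with mixed responses, bounded signal, a global scale in the sparse range, and a number of blocks $p$ that is superpolynomial in $n$. A run of $p^{o(1)}$ sweeps gives equal-width credible bands whose coverage tends to zero, and block selections whose false discovery proportion tends to one (Theorem~\ref{thm:mixed}).

(c) With one continuous response, no other covariates and a fixed block size, the signal need not be bounded, and the answer is exact. With $J=p^\rho$ queries, the smallest limiting false discovery proportion of the posterior-probability rule is $1-\rho^a$, where $a$ is the tail index of the local variances (Theorem~\ref{thm:sharp}). For the horseshoe prior \citep{carvalho2010} this reads $1-(\log J/\log p)^{1/2}$.

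The main technical step is to show that the design remains exactly Gaussian given an entire adaptive sequence of block draws, once two auxiliary variables per draw are revealed. One of them appears in the algorithm of \citet{bhattacharya2016}, and the other is a determinantal sample \citep{kulesza2012}. Conditioning a Gaussian matrix on linear queries is standard \citep{bolthausen2014}, and related query lower bounds are due to \citet{arias2013} and \citet{simchowitz2018}. A block draw is not a linear query, since it involves the whole design and a matrix inverse. We also use the invariance of the joint law of parameters and data \citep{geweke2004}, and a forward--backward argument in the spirit of \citet{lyons1988}.

Section~\ref{sec:model} describes the model and the samplers. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary material that follows.

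\section{Bayesian SKPD and Conjugate Samplers}\label{sec:model}

We first set out the regression model and then define the class of algorithms.

\subsection{Tensor model with mixed-type responses}

Each image is divided into $p$ blocks of $d$ voxels, so it has $N=pd$ voxels. The vectorized images $x_1,\dots,x_n$ form the rows of $X\in\Real^{n\times N}$. \emph{Throughout, the entries of $X$ are independent $N(0,1)$ variables.} The number $K$ of responses is fixed, and response $k$ has linear predictor
\[
\eta_{ik}=x_i^\top c_k+o_{ik},\qquad o_{ik}=z_i^\top\gamma_k+u_{ik}.
\]
Here the $z_i\in\Real^q$ are fixed covariates and $U=(u_{ik})$ holds latent effects. Given the predictors, the responses $Y=(y_{ik})$ are independent. A continuous response is $N(\eta_{ik},\phi_k)$. A binary response is coded $\pm1$ and has log-odds $\eta_{ik}$.

Let $\vt$ collect all unknowns, including $U$ and the hyperparameters. Its prior $\Pi$ is proper and does not depend on $X$. In BSKPD, $\phi_k=1$, the rows of $U$ are independent $N_K(0,\Sigma)$, and the coefficient tensor is a sum of $R$ Kronecker products. We fix one response and drop the subscript $k$. The Kronecker structure then says that block $j$ of $c$ is
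\begin{equation}\label{eq:kron}
c_{[j]}=BA_j\in\Real^d,\qquad j=1,\dots,p,
\end{equation}
where $B\in\Real^{d\times R}$ and $A_j\in\Real^R$ is row $j$ of the location factor $A$.

The \emph{marginal slope} is $\beta(\vt)=\E(X^\top y/n\mid\vt)$. By Stein's identity,
\begin{equation}\label{eq:slope}
\beta(\vt)=\alpha(\vt)\,c .
\end{equation}
For a continuous response $\alpha=1$, so the slope is the coefficient itself. For a binary response $\alpha=2n^{-1}\sum_i\E\{\psi'(\eta_i)\mid\vt\}\in(0,1/2]$, where $\psi$ is the logistic function.

\subsection{Posterior and algorithms}

Attach to each binary response a variable $\omega_{ik}\sim\mathcal{PG}(1,\eta_{ik})$. Given $\omega$, the likelihood is Gaussian in the linear predictors \citep{polson2013}. We consider two ways of consulting the images.

\begin{itemize}
\item[] (Q1) A \emph{product query} names $v\in\Real^N$ and receives $Xv$.
\item[] (Q2) A \emph{Gaussian query} names a matrix $L$ with $N$ rows, a positive definite $n\times n$ matrix $\Omega$ and $r\in\Real^n$. It receives a draw $\theta$, together with $XL\theta$, from the density proportional to
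\begin{equation}\label{eq:query}
\exp\{-\tfrac12\|\theta\|^2-\tfrac12(r-XL\theta)^\top\Omega(r-XL\theta)\}.
\end{equation}
\end{itemize}

Suppose that $\vt=(\theta,\vt')$ in some coordinates, where under $\Pi$ the block $\theta$ is standard Gaussian and independent of $\vt'$. Suppose also that $\theta$ enters the likelihood only through one coefficient $c_k=c'+L\theta$, with $c'$ and $L$ determined by $\vt'$. The full conditional update of $\theta$ then takes one product query, for $Xc'$, and one Gaussian query. We call it a \emph{Gaussian block update}.

\begin{definition}\label{def}
A \emph{conjugate sampler} applies a fixed sequence of Markov kernels to $(\vt,\omega)$, each reversible with respect to the augmented posterior. A kernel may use $Y$, the covariates $z_i$, the current state, the fitted values $Xc_1,\dots,Xc_K$ and unlimited computation. It is either a Gaussian block update, or it consults $X$ further only through product queries, from which it also obtains the new fitted values. Each kernel has a deterministic bound on its number of queries. We let $J\ge1$ be an upper bound on the sum of these bounds.
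\end{definition}

In the Gibbs sampler of \citet{wanghuang2025}, the updates of $A_k$ and $B_k$ are Gaussian block updates, with $\theta$ equal to the factor divided by its local scales. The updates of the scales and of $\gamma_k$, $\omega$, $U$ and $\Sigma$ need only the fitted values. Hence $T$ sweeps have $J=O(T)$. The definition also covers block Gibbs samplers for other Gaussian scale mixtures and for CP or Tucker factorizations, as well as random-walk Metropolis moves on the coefficients.

We study the following experiment. The truth $\vt^*$ is drawn from $\Pi$ and generates the data. Given the data, $\vt_0$ and its P\'olya--Gamma variables are drawn from the exact posterior. The sampler then records $\vt_1,\dots,\vt_T$ at prescribed times, using at most $J$ queries in all. We call this a \emph{stationary run}. Probabilities refer to the whole experiment, and limits are taken as $n\to\infty$.

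\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:conf} treats arbitrary priors. Sections~\ref{sec:uq} and~\ref{sec:sharp} give the consequences for sparse Kronecker priors.

\subsection{Confinement of a stationary run}\label{sec:conf}

Fix $\varepsilon>0$ and put
\[
\hat\nu^2=\frac{\|y\|^2}{n},\qquad r_n=\hat\nu\sqrt{\frac{(2+\varepsilon)\log(nJ)}{n}} .
\]

\begin{theorem}\label{thm:conf}
In a stationary run, each of the following holds with probability tending to one, uniformly over $N$, the proper prior $\Pi$, the conjugate sampler and the time $t\le T$.
\begin{itemize}
\item[(a)] If the voxel $\ell$ is chosen from $\vt_0$, possibly at random, then $|\beta_\ell(\vt_t)-\beta_\ell(\vt_0)|\le r_n$.
\item[(b)] $\|\beta(\vt_t)-\beta(\vt_0)\|_\infty\le2r_n$.
\end{itemize}
\end{theorem}

Averaging over $t$ shows that all but a vanishing fraction of the draws lie in a box of half-width $2r_n$. The theorem assumes no sparsity, and the radius does not involve $N$.

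Some samplers update a global scale with the coefficients integrated out. To include them, associate with a triple $(L,\Omega,r)$ the quantities
\begin{equation}\label{eq:HM}
H=\Omega^{1/2}XL,\qquad \tilde r=\Omega^{1/2}r,\qquad M=I_n+HH^\top .
\end{equation}
A \emph{collapsed step} names a bounded number of triples and receives $\log\det M$ and $\tilde r^\top M^{-1}\tilde r$ for each. It uses these numbers only to draw a random variable whose law is Lipschitz in them, in total variation. The Metropolis step for the global scale in \citet{johndrow2020} has this form.

\begin{proposition}\label{prop:coll}
Allow the reversible kernels to combine product queries, Gaussian queries and collapsed steps, all counted in $J$. Suppose that, for a constant $b$, the Lipschitz constants are at most $(nJ)^b$. Suppose also that each kernel, applied at stationarity, names a triple with $\|\tilde r\|>(nJ)^b$ with probability $o(1/J)$, uniformly over the kernels. Then Theorem~\ref{thm:conf} holds with $2+\varepsilon$ replaced by a constant depending on $b$, and Theorem~\ref{thm:mixed} below holds unchanged.
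\end{proposition}

\subsection{Coverage and false discoveries}\label{sec:uq}

We use two groups of conditions, one on the form of the prior and one on the dimensions.

\medskip\noindent\textbf{Condition (P)}
\begin{itemize}
\item[] (P1) The coefficient satisfies \eqref{eq:kron} with $R$ fixed. The rows $A_j$ are i.i.d., with $A_j\mid\zeta_j\sim N(0,\zeta_jI_R)$. The law of $\zeta_j/\tau$ is fixed, and $\Pr(\zeta_j/\tau>x)\sim c_\zeta x^{-a}$ as $x\to\infty$, for some $a\in(0,1)$ and $c_\zeta>0$. The global scale $\tau=\tau_n$ is deterministic.
\item[] (P2) Both $\|B\|_F$ and the reciprocal of the largest row norm of $B$ are $O_P(1)$.
\item[] (P3) $\phi_k=1$, $q$ is fixed, $\sum_i\|z_i\|^2=O(n)$ and $\|\gamma\|=O_P(1)$. The rows of $U$ are independent $N_K(0,\Sigma)$, and $\Sigma$ has a fixed prior on positive definite matrices. The groups $A$, $B$, $(U,\Sigma)$ and the remaining parameters are independent under $\Pi$.
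\end{itemize}

\noindent\textbf{Condition (H)}
\begin{itemize}
\item[] (H1) $d\le p$ and $\log n=o(\log p)$.
\item[] (H2) The effective sparsity $s_n=p\,(\tau n/\log p)^a$ satisfies $s_n\to\infty$ and $s_n\log p=o(n)$.
\end{itemize}

The TPBN priors of BSKPD, with tail parameters $a^{[1]},a^{[2]}\in(0,1)$ and global scales $\tau^{[1]},\tau^{[2]}$, satisfy (P1) and (P2). To see this, move a scalar from one factor to the other so that $B$ has global scale $d^{-1/a^{[2]}}$. Then $a=a^{[1]}$ and $\tau=\tau^{[1]}\tau^{[2]}d^{1/a^{[2]}}$. Condition (P2) holds because the sum and the maximum of $d$ i.i.d.\ positive variables with tail index $a^{[2]}<1$ both have order $d^{1/a^{[2]}}$. Taking $d=R=1$ and $B=1$ gives ordinary global--local regression, in which the horseshoe has $a=1/2$.

Condition (H1) includes the regime $\log p=n^{\alpha}$ considered by \citet{wanghuang2025}. The number $s_n$ is the order of the number of blocks above the detection level $(\log p/n)^{1/2}$, so (H2) is the usual sparse range.

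Call block $j$ \emph{active} if $\|c_{[j]}\|\ge n^{-1/2}$, and write $\Ac(\vt)$ for the set of active blocks. Fix a level $\kappa\in(0,1)$, such as $0.95$. The run selects
\[
\widehat S=\Bigl\{j:\ \frac1{T+1}\sum_{t=0}^T1\{j\in\Ac(\vt_t)\}\ge\kappa\Bigr\},
\qquad
\FDP=\frac{|\widehat S\setminus\Ac(\vt^*)|}{\max(|\widehat S|,1)} .
\]
Its \emph{credible band} is a smallest supremum-norm ball containing at least a fraction $\kappa$ of the slopes $\beta(\vt_t)$. If these frequencies were replaced by exact posterior probabilities, Bayes' theorem would give $\E(\FDP)\le1-\kappa$ and coverage at least $\kappa$, for every $n$.

\begin{theorem}\label{thm:mixed}
Assume Conditions (P) and (H), and that the signal is bounded, in the sense that $\tau p^{1/a}=O(1)$. Let the responses be any mixture of continuous and binary outcomes. For every stationary run of a conjugate sampler with $J=p^{o(1)}$,
\begin{itemize}
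\item[(a)] the probability that the credible band contains $\beta(\vt^*)$ tends to zero;
\item[(b)] $|\widehat S|/s_n\to\infty$ and $\FDP\to1$ in probability.
\end{itemize}
\end{theorem}

In particular, no number of sweeps polynomial in $n$ suffices for the BSKPD sampler. Burn-in does not repair this. Suppose that recording starts from a law whose expected total variation distance from the augmented posterior is $\delta$, after any initialization and any amount of burn-in. Coupling with a stationary run shows that the coverage is at most $\delta+o(1)$.

\subsection{The exact trade-off}\label{sec:sharp}

For a continuous response we can follow the error as $J$ increases to $p$, over the whole range (H2).

\begin{theorem}\label{thm:sharp}
Assume Conditions (P) and (H), with a single continuous response, $q=0$ and $d$ fixed. The case $\Sigma=0$ is also allowed.
\begin{itemize}
\item[(a)] Let $\rho\in[0,1]$. Every stationary run of a conjugate sampler with $J\le p^{\rho+o(1)}$ satisfies
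\[
\FDP\ge1-\rho^{a}-o_P(1).
\]
\item[(b)] Let $\rho\in(0,1)$, and fix $T$ with $\kappa(T+1)>1$. There is a conjugate sampler with $J=p^{\rho+o(1)}$ whose stationary run satisfies $\FDP\to1-\rho^a$ in probability.
\end{itemize}
\end{theorem}

The nominal false discovery rate $1-\kappa$ therefore requires $J\ge p^{\kappa^{1/a}-o(1)}$. For the horseshoe at $\kappa=0.95$ the exponent is $0.9025$. The sampler in (b) is economical in queries, but we do not claim that it is economical in arithmetic. It shows that the bound in (a) cannot be improved for this class.

The formula has a simple interpretation. Let $\sigma^2=1+\Sigma$, and measure block norms in units of $\sigma(2\log p/n)^{1/2}$. A posterior draw has a number of blocks above level $x$ proportional to $x^{-2a}$. Those above level $1$ are almost all truly active, while its active blocks below level $1$ sit at false locations. An independent posterior draw would put the latter somewhere else, and this is how the posterior discounts them. With $p^\rho$ queries, the chain can dislodge only the blocks below level $\rho^{1/2}$. It reports the others with near certainty.

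\section{Discussion}\label{sec:disc}

Under the conditions above, a correctly specified model and a fully converged chain do not suffice for valid uncertainty quantification. A block Gibbs sampler also needs a number of sweeps that is a power of the number of blocks. In the setting of Theorem~\ref{thm:sharp}, that power approaches one as the nominal error rate decreases. Reblocking and changing the hierarchical representation of the prior do not help, as long as the sampler stays within Definition~\ref{def}.

The results have limits. They average over the prior and assume Gaussian predictors. Theorems~\ref{thm:mixed} and~\ref{thm:sharp} are asymptotic with $p$ superpolynomial in $n$, so they say nothing about a particular finite analysis, including those of \citet{wanghuang2025} and \citet{biswas2022}. They concern frequencies along one run. One can avoid the false discoveries by imposing the detection threshold by hand, but the multiplicity correction then no longer comes from the sampler.

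The proofs also indicate where a remedy may lie. Gradient-based moves, informed proposals and Rao--Blackwellized estimates use $X^\top$ directly and are outside our class. A sweep that updates each block separately makes at least $p$ inexpensive queries, so our bounds place no restriction on it. Whether such updates give calibrated inference for BSKPD in few sweeps remains open.

\section*{Supplementary material}

We write $P_V$ for the orthogonal projection onto a subspace $V$. Matrices carry the Frobenius inner product.

\subsection*{S1. The design given a sequence of queries}

Let $\Fc_0$ be a $\sigma$-field that determines a subspace $V_0\subset\Real^N$ and the matrix $XP_{V_0}$. Assume that, given $\Fc_0$, the matrix $X(I-P_{V_0})$ is standard Gaussian on $\Real^n\otimes V_0^\perp$. Consider any procedure making $J$ queries, each chosen from the past and from independent randomness.

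In the notation \eqref{eq:HM}, a Gaussian query has conditional mean $m=H^\top M^{-1}\tilde r$. Along with $\theta$ we draw a vector $w$ and a set $S$ of column indices of $L$, independently given $X$ and the past:
\[
w\sim N(M^{-1}\tilde r,M^{-1}),\qquad \Pr(S)=\frac{\det(H_S^\top H_S)}{\det M}.
\]
These probabilities sum to one, because $\det M=\det(I+H^\top H)$ is the sum of the principal minors of $H^\top H$. Also $|S|\le n$. We reveal $w$, $S$ and $XL_S$ as well, and the procedure may use them. Let $\Fc_i$ contain everything revealed by the first $i$ queries, including the procedure's randomness. Let $m_i$ be the mean at query $i$, with $m_i=0$ for a product query.

\begin{lemma}\label{lem:gauss}
Given $\Fc_J$, the matrix $X$ is Gaussian. Its covariance operator is $I-I_n\otimes P_V-\mathcal E$, where $V\supset V_0$ is a subspace, $\mathcal E\succeq0$, and
\[
\E(\dim V+\tr\mathcal E)\le\mathfrak B:=\E\dim V_0+(2n+1)J+\sum_{i\le J}\E\|m_i\|^2 .
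\]
\end{lemma}

\begin{proof}
Up to powers of $2\pi$, the densities of $\theta$ and $w$ given $X$ and the past are
\begin{align*}
&(\det M)^{1/2}\exp\{\tfrac12\tilde r^\top M^{-1}\tilde r-\tfrac12\|\theta\|^2-\tfrac12\|\tilde r-H\theta\|^2\},\\
&(\det M)^{1/2}\exp\{-\tfrac12\tilde r^\top M^{-1}\tilde r+w^\top\tilde r-\tfrac12\|w\|^2-\tfrac12\|H^\top w\|^2\}.
\end{align*}
When these are multiplied by $\Pr(S)$, both $\det M$ and $\tilde r^\top M^{-1}\tilde r$ cancel. As a function of $X$, the joint density of $(\theta,w,S)$ is therefore proportional to
\begin{equation}\label{eq:cancel}
\exp\{-\tfrac12\|\tilde r-H\theta\|^2\}\ \det(H_S^\top H_S)\ \exp\{-\tfrac12\|H^\top w\|^2\}.
\end{equation}
The first two factors depend on $X$ only through $XL\theta$ and $XL_S$. They become constants when we condition on these revealed linear functions. The exponent of the third factor is a quadratic form in $X$.

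Let $V$ be spanned by $V_0$, the vectors $v$ of the product queries, the vectors $L\theta$ and the columns of the matrices $L_S$. Define the $\Fc_J$-measurable operator $\mathcal Q\succeq0$ by
\[
\langle X,\mathcal QX\rangle=\sum_i\|L_i^\top X^\top\Omega_i^{1/2}w_i\|^2,
\]
where the sum is over Gaussian queries. By \eqref{eq:cancel}, Bayes' rule and induction, $X$ given $\Fc_J$ has density proportional to $\exp\{-\frac12\langle X,(I+\mathcal Q)X\rangle\}$ on the affine space where $XP_V$ takes its revealed value.

Let $\mathcal Q'$ be the compression of $\mathcal Q$ to $\Real^n\otimes V^\perp$. The conditional covariance $\Gamma$ equals $(I+\mathcal Q')^{-1}$ on this space and vanishes on its complement. It has the stated form with $\mathcal E=\mathcal Q'(I+\mathcal Q')^{-1}$. Moreover,
\[
\tr\mathcal E=\tr(\mathcal Q\Gamma)\le\E(\langle X,\mathcal QX\rangle\mid\Fc_J).
\]
For each Gaussian query,
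\[
\E(\|H^\top w\|^2\mid X,\text{past})=\|m\|^2+\tr(H^\top M^{-1}H)\le\|m\|^2+n .
\]
Finally, each query raises $\dim V$ by at most $n+1$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $e\in\Real^n$ be an $\Fc_0$-measurable unit vector. Let $\{v_\ell\}$ be a finite deterministic family of unit vectors with $\sum_\ell v_\ell v_\ell^\top\preceq\Lambda I_N$, and put $\xi_\ell=e^\top X(I-P_{V_0})v_\ell$. For every $\Fc_J$-measurable index $\hat\ell$ and every $z>0$,
\[
\Pr(|\xi_{\hat\ell}|\ge z)\le(2+\Lambda\mathfrak Bz^2)\exp(-z^2/2).
\]
\end{lemma}

\begin{proof}
Given $\Fc_0$, $\xi_\ell\sim N(0,\varsigma_\ell^2)$ with $\varsigma_\ell\le1$. By Lemma~\ref{lem:gauss}, given $\Fc_J$ it is $N(\bar\xi_\ell,\varsigma_\ell^2-\delta_\ell)$, where
\[
0\le\delta_\ell\le\|P_Vv_\ell\|^2+\langle ev_\ell^\top,\mathcal E(ev_\ell^\top)\rangle .
\]
Hence $\sum_\ell\E\delta_\ell\le\Lambda\mathfrak B$. Computing $\E\{\cosh(z\xi_\ell)\mid\Fc_0\}$ from each of the two conditional laws gives $\E\{\cosh(z\bar\xi_\ell)\exp(-z^2\delta_\ell/2)\}=1$. The nonnegative variables
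\[
D_\ell=\{\cosh(z\bar\xi_\ell)-1\}\exp(-z^2\delta_\ell/2)
\]
therefore satisfy $\E D_\ell=\E\{1-\exp(-z^2\delta_\ell/2)\}\le z^2\E\delta_\ell/2$. It follows that
\[
\E\cosh(z\xi_{\hat\ell})\le\exp(z^2/2)\,\E\Bigl(1+\sum_\ell D_\ell\Bigr)\le\exp(z^2/2)\,(1+\Lambda\mathfrak Bz^2/2).
\]
Apply Markov's inequality, using $\cosh(z^2)\ge\exp(z^2)/2$.
\end{proof}

\subsection*{S2. Proofs of Theorem~\ref{thm:conf} and Proposition~\ref{prop:coll}}

In a stationary run, every state $\vt$ has the same joint law with $(X,Y)$ as $\vt^*$ has. In particular, it has law $\Pi$ and is marginally independent of $X$. Let $P_t$ be the projection onto the span of the $K$ coefficient vectors of $\vt_t$.

\begin{lemma}\label{lem:both}
Consider a stationary run, and let $t'\in\{0,t\}$. Let the unit vector $e$ be determined by $Y$, $\vt_{t'}$ and the fitted values of $\vt_{t'}$. Let $\{v_\ell\}$ be as in Lemma~\ref{lem:select}, and let $\hat\ell$ be a possibly randomized function of $(\vt_0,\vt_t)$. Then
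\[
\Pr\{|e^\top X(I-P_{t'})v_{\hat\ell}|\ge z\}\le[2+\Lambda\{K+(3n+1)J\}z^2]\exp(-z^2/2).
\]
\end{lemma}

\begin{proof}
First let $t'=0$. Take $\Fc_0$ to be generated by $Y$, the initial state $(\vt_0,\omega)$ and its fitted values. Given $\vt_0$, the design is standard Gaussian, and $(Y,\omega)$ depend on it only through the fitted values. So the assumptions of Section~S1 hold with $\dim V_0\le K$.

We bound $\E\|m\|^2$ for a Gaussian block update. Let $P$ be the projection onto the row space of $XL$. Since $Pm=m$, Jensen's inequality gives $\E\|m\|^2\le\E\|P\theta\|^2$, where $\theta$ is the new draw. The new state $(\theta,\vt')$ has law $\Pi$ and is independent of $X$. Thus $\theta$ is standard Gaussian and independent of $(X,\vt')$, which determine $P$. As $P$ has rank at most $n$, we get $\E\|m\|^2\le n$. Lemma~\ref{lem:select} now gives the claim.

Now let $t'=t$. Every kernel is reversible. Given the data, the run read backwards from time $t$ therefore has the law of a stationary run that applies the same kernels in the opposite order. That is again a conjugate sampler with at most $J$ queries, so the first case applies.
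\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
For $t'\in\{0,t\}$ and $e=y/\|y\|$, write
\begin{equation}\label{eq:dec}
\frac{X^\top y}{n}-\beta(\vt_{t'})=\frac{\hat\nu}{\sqrt n}(I-P_{t'})X^\top e+R_{t'},
\qquad R_{t'}=\frac{P_{t'}X^\top y}{n}-\beta(\vt_{t'}).
\end{equation}
Condition on $\vt_{t'}$ and let $\nu^2=\E(\hat\nu^2\mid\vt_{t'})$. The pairs $(x_i,y_i)$ are then independent, and $R_{t'}$ has mean zero by \eqref{eq:slope}.

For a unit vector $v$ we have $\E\{y_i^2(v^\top x_i)^2\}\le3\E y_i^2$. This is trivial for a binary response, and follows from joint normality for a continuous one. Hence $\E(\|R_{t'}\|^2\mid\vt_{t'})\le3K\nu^2/n$. For a binary response $\hat\nu=\nu=1$. For a continuous response the $y_i$ are normal with a common variance at most $\nu^2$, so $\mathrm{var}(\hat\nu^2\mid\vt_{t'})\le4\nu^4/n$. In both cases $\|R_{t'}\|=O_P(\hat\nu/\sqrt n)$, uniformly.

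Apply Lemma~\ref{lem:both} to the coordinate vectors, with $\Lambda=1$ and $z^2=(2+\varepsilon/2)\log(nJ)$. The probability bound tends to zero. So for any $\hat\ell$ chosen from $(\vt_0,\vt_t)$, coordinate $\hat\ell$ of \eqref{eq:dec} is at most $\hat\nu\{z+O_P(1)\}/\sqrt n$ in absolute value, at both $t'=0$ and $t'=t$.

Subtracting the two versions of \eqref{eq:dec} cancels $X^\top y/n$. Taking $\hat\ell$ to maximize $|\beta_\ell(\vt_t)-\beta_\ell(\vt_0)|$ gives (b). In (a) the index is chosen from $\vt_0$, so the corresponding coordinate of $(I-P_0)X^\top e$ is conditionally centred normal with variance at most one. The term at $t'=0$ is then $O_P(\hat\nu/\sqrt n)$, which gives (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coll}]
We may assume $b\ge1$. We simulate each collapsed step using the auxiliary vectors $w$. Let $Q=\lceil(nJ)^{4b+4}\rceil$.

Repeating the query $(L,\Omega,0)$ a total of $Q$ times gives i.i.d.\ vectors $w_i\sim N(0,M^{-1})$. By Bartlett's decomposition, $\log\det(Q^{-1}\sum_iw_iw_i^\top)+\log\det M$ is distributed as $\sum_{i=0}^{n-1}\log(\chi^2_{Q-i}/Q)$. Since $Q\ge n^2$, its mean absolute value is $O(nQ^{-1/2})$. Repeating $(L,\Omega,r)$ another $Q$ times gives an average $\bar w$. The positive part of $\tilde r^\top\bar w$ estimates $\tilde r^\top M^{-1}\tilde r$ with mean absolute error at most $\|\tilde r\|Q^{-1/2}$.

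Use these estimates in place of the exact numbers, truncated at zero, and stop if a triple has $\|\tilde r\|>(nJ)^b$. The simulated and true runs can be coupled so that they agree except with probability $o(1)+O\{J(nJ)^{2b}Q^{-1/2}\}=o(1)$. The same holds for the reversed run.

Every Gaussian query satisfies $\|m\|\le\|\tilde r\|/2$. The simulated run therefore has $\mathfrak B\le(nJ)^{b'}$, with $b'$ depending only on $b$. By Lemma~\ref{lem:select}, Lemma~\ref{lem:both} holds with this budget and an additional $o(1)$ term. The proof of Theorem~\ref{thm:conf} then applies with $z^2=(2b'+1)\log(nJ)$. The proof of Theorem~\ref{thm:mixed} uses only the order of $r_n$.
\end{proof}

\subsection*{S3. Two lemmas on the prior}

Put $\lambda_n=(\log p/n)^{1/2}$.

\begin{lemma}\label{lem:count}
Assume (P) and (H). Let $\mu(B)=c_\zeta\E(\|Bg\|^{2a}\mid B)$ with $g\sim N(0,I_R)$. Then $\mu(B)$ and $1/\mu(B)$ are $O_P(1)$, and the following hold for $n^{-1/2}\le h=O(\lambda_n)$.
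\begin{itemize}
\item[(a)] The number of blocks with $\|c_{[j]}\|\ge h$, and its conditional mean given $B$, both equal $\mu(B)s_n(\lambda_n/h)^{2a}\{1+o_P(1)\}$. In particular, $|\Ac(\vt)|=o_P(n)$.
\item[(b)] The number of blocks with $\|c_{[j]}\|_\infty\ge h$, divided by $s_n(\lambda_n/h)^{2a}$, is bounded away from zero in probability.
\item[(c)] The blocks with $\|c_{[j]}\|<\lambda_n$ have total squared norm $O_P(s_n\lambda_n^2)=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds on $\mu(B)$ follow from (P2). By (H), $\tau/h^2\le\tau n=(s_n/p)^{1/a}\log p\to0$. The function $x^a\Pr(\zeta_j/\tau>x)$ is bounded and tends to $c_\zeta$. Dominated convergence gives
\[
\Pr(\|BA_j\|\ge h\mid B)=\{\mu(B)+o(1)\}(\tau/h^2)^a,
\]
uniformly over bounded $\|B\|_F$. Given $B$ the count is binomial with diverging mean, which proves (a). For the last claim in (a), note that $s_n(\log p)^a=o(n)$. Part (b) follows by applying the same argument to the largest row of $B$.

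For (c), we have $\Pr(\|BA_j\|^2>x\mid B)\le C\mu(B)(\tau/x)^a$ for all $x>0$ and a constant $C$. Integrate over $0<x<\lambda_n^2$, using $a<1$, and sum over $j$.
\end{proof}

Since $\Sigma$ is independent of $(A,B)$ and has a fixed law, part (a) also holds when $h$ is $\lambda_n$ times a positive function of $\Sigma$. The next lemma says that no method can locate a weak block.

\begin{lemma}\label{lem:list}
Let a $\sigma$-field $\Gc$ determine a set $\Ic$ of $p'$ blocks, the values of all other blocks, and a number $\sigma>0$. Suppose that, given $\Gc$:
\begin{itemize}
\item[(i)] the blocks in $\Ic$ are i.i.d., each active with probability $\pi$;
\item[(ii)] $X$ is standard Gaussian and independent of them;
\item[(iii)] $Y$ is generated from $X$ and $Xc+\sigma\epsilon$, where $\epsilon\sim N(0,I_n)$ is independent of $(X,c)$.
\end{itemize}
Let $\Lc$ be a list of blocks computed from $(\Gc,X,Y)$ and independent randomness. Assume that $1/\sigma=O_P(1)$, that $\log p'/\log n\to\infty$ in probability, and that $p'\pi\le n$ and $|\Lc|\le n^2$ with probability tending to one. Then for each fixed $x\in(0,1)$, with probability tending to one, every active block in $\Lc\cap\Ic$ has norm greater than $x\sigma(2\log p'/n)^{1/2}$.
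\end{lemma}

\begin{proof}
Replace $\Lc$ by the empty list if $|\Lc|>n^2$. Condition on $\Gc$, and work on an event of probability tending to one on which $p'\pi\le n$, $\pi\le1/2$ and $\sigma^2\log p'$ is large. Write $x=1-\delta$ and $l=(2\log p')^{1/2}$. Call an active block \emph{weak} if its norm is at most $x\sigma l/\sqrt n$.

Fix $j\in\Ic$, and fix all other blocks. Compare a weak value of block $j$ with an inactive value, and let $\Delta$ be the difference of the two coefficient vectors. Then $\sqrt n\|\Delta\|/\sigma\le(1-\delta)l+1/\sigma$. Under the weak value, the log-likelihood ratio of $(X,Xc+\sigma\epsilon)$ is $D^2/2+Dg$, where $D=\|X\Delta\|/\sigma$ and $g\sim N(0,1)$.

Except with probability $\epsilon_n=\exp(-n\delta^2/32)+(p')^{-\delta^2/16}$, we have $\|X\Delta\|\le(1+\delta/4)\sqrt n\|\Delta\|$ and $g\le\delta l/4$. In that case $D\le(1-\delta/2)l$, and the likelihood ratio is at most $(p')^{1-\delta/4}$. Averaging over both values and over the other blocks gives
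\begin{align*}
\Pr(j\in\Lc\mid j\text{ weak})&\le(p')^{1-\delta/4}\Pr(j\in\Lc\mid j\text{ inactive})+\epsilon_n\\
&\le2(p')^{1-\delta/4}\Pr(j\in\Lc)+\epsilon_n .
\end{align*}
Multiply by $\Pr(j\text{ weak})\le\pi$ and sum over $j$. The expected number of weak blocks in $\Lc\cap\Ic$ is at most $p'\pi\{2n^2(p')^{-\delta/4}+\epsilon_n\}$, which tends to zero.
\end{proof}

Lemma~\ref{lem:list} applies to $\vt^*$ with $\Ic=\{1,\dots,p\}$. In the mixed-type model, let $\Gc$ contain $B$, $\Sigma$, all $\gamma_k$, and the coefficients and latent effects of the other responses. Then take $\sigma^2=1/(\Sigma^{-1})_{kk}$, the conditional variance of $u_{ik}$. In the setting of Theorem~\ref{thm:sharp}, let $\Gc$ be generated by $(B,\Sigma)$ and take $\sigma^2=1+\Sigma$.

The selected set $\widehat S$ is an admissible list. It is a randomized function of the data. By Lemma~\ref{lem:count}(a) and stationarity, the fraction of times with $|\Ac(\vt_t)|>n$ is $o_P(1)$. When this fraction is below $\kappa/2$, each selected block is active at no fewer than $\kappa(T+1)/2$ of the other times, so $|\widehat S|\le2n/\kappa$.

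We also record an averaging argument. Let $W$ be a set of blocks determined by $\vt_0$, nonempty with probability tending to one, and let $\hat\jmath$ be uniform on $W$. Then
\begin{equation}\label{eq:avg}
\max_{t\le T}\Pr\{\hat\jmath\notin\Ac(\vt_t)\}\to0\quad\Longrightarrow\quad|\widehat S|\ge\{1-o_P(1)\}|W|.
\end{equation}
Indeed, the expected fraction of times at which $\hat\jmath$ is inactive tends to zero, so $\Pr(\hat\jmath\in\widehat S)\to1$.

\subsection*{S4. Proof of Theorem~\ref{thm:mixed}}

Since $a<1$, we have $\|A\|_F^2=O_P(\tau p^{1/a})$, and hence $\|c\|=O_P(1)$. By (P3), $n^{-1}\sum_io_i^2=O_P(1)$. It follows that $\hat\nu=O_P(1)$. It also follows that $1/\alpha(\vt)=O_P(1)$, because at least half of the $o_i^2$ are at most twice their average.

As $\log(nJ)=o(\log p)$, we can choose a deterministic $h$ with
\[
\{\log(nJ)/n\}^{1/2}=o(h),\qquad h=o(\lambda_n).
\]
Let $W(\vt)=\{j:\|c_{[j]}\|_\infty\ge h\}$. By Lemma~\ref{lem:count}(b), $|W(\vt)|/s_n\to\infty$ in probability. On the other hand, Lemma~\ref{lem:list} with $x=1/2$ and Lemma~\ref{lem:count}(a) show that
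\begin{equation}\label{eq:few}
|\Lc\cap\Ac(\vt^*)|=O_P(s_n)
\end{equation}
for every admissible list $\Lc$.

(b) Choose a block uniformly from $W(\vt_0)$, and let $\ell$ be its largest voxel. By Theorem~\ref{thm:conf}(a) and $\alpha\le1$,
\[
|c_\ell(\vt_t)|\ge|\beta_\ell(\vt_t)|\ge\alpha(\vt_0)h-r_n\ge n^{-1/2}
\]
with probability tending to one, uniformly in $t$. By \eqref{eq:avg}, $|\widehat S|/s_n\to\infty$. Applying \eqref{eq:few} to $\widehat S$ gives $\FDP\to1$.

(a) By Theorem~\ref{thm:conf}(b), the band has half-width at most $2r_n$ with probability tending to one. Let $\hat\beta$ be its centre. Let $\Lc$ consist of the blocks with $\|\hat\beta_{[j]}\|_\infty\ge2r_n+n^{-1/2}$, and make it empty if there are more than $n$ of them. This list is admissible.

Suppose the band covers $\beta(\vt^*)$. Outside an event of vanishing probability, every block passing the threshold is then truly active, so at most $n$ blocks pass. Also $\alpha(\vt^*)h\ge4r_n+n^{-1/2}$, so every block of $W(\vt^*)$ passes. Thus $|\Lc\cap\Ac(\vt^*)|\ge|W(\vt^*)|$. By \eqref{eq:few}, this has probability tending to zero. \qed

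\subsection*{S5. Proof of Theorem~\ref{thm:sharp}}

For a state $\vt$, put $\sigma^2=1+\Sigma$ and
\[
W(\vt,x)=\{j:\|c_{[j]}\|\ge x\sigma\sqrt2\,\lambda_n\},\qquad \bar s(\vt)=s_n\mu(B)(2\sigma^2)^{-a}.
\]
By Lemma~\ref{lem:count}, for each fixed $x>0$,
\begin{equation}\label{eq:counts}
|W(\vt,x)|=\bar s(\vt)\,x^{-2a}\{1+o_P(1)\}.
\end{equation}
The next lemma replaces the response scale in Theorem~\ref{thm:conf}(a) by the noise scale.

\begin{lemma}\label{lem:persist}
In the setting of Theorem~\ref{thm:sharp}, let $J\le p^{\rho+o(1)}$ and $x>\rho^{1/2}$. A block $\hat\jmath$ chosen uniformly from $W(\vt_0,x)$ is active in $\vt_t$ with probability tending to one, uniformly in $t$.
\end{lemma}

\begin{proof}
For $t'\in\{0,t\}$, let $c^{t'}$ and $\sigma_{t'}$ belong to $\vt_{t'}$, and let $e^{t'}=y-Xc^{t'}$. Given $(c^{t'},\sigma_{t'})$, the design is standard Gaussian and $e^{t'}\sim N(0,\sigma_{t'}^2I_n)$ is independent of it. Split $c^{t'}=f^{t'}+g^{t'}$, where $f^{t'}$ keeps the blocks of norm at least $\lambda_n$. With $E=X^\top X/n-I$,
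\begin{equation}\label{eq:resid}
X^\top(e^t-e^0)/n=(c^0-c^t)+E(f^0-f^t)+Eg^0-Eg^t .
\end{equation}

We first bound the last three terms. Bernstein's inequality, a union bound over voxels and Lemma~\ref{lem:count}(c) give
\[
\|X^\top e^{t'}/n\|_\infty=O_P(\lambda_n),\qquad\|Eg^{t'}\|_\infty=O_P(\lambda_n\|g^{t'}\|)=o_P(\lambda_n).
\]
Let $S$ be the set of voxels in the blocks of $f^0$, $f^t$ and $W(\vt_0,x)$. Then $|S|=O_P(s_n)$.

For a fixed set $S'$ and $u>0$, we have $\|E_{S'S'}\|_{\rm op}\le C(\delta+\delta^2)$ with $\delta^2=(|S'|+u)/n$, except with probability $2\exp(-u)$ \citep[Theorem~4.6.1]{vershynin2018}. A union bound over sets of size $O(s_n)$, together with (H2), gives $\|E_{SS}\|_{\rm op}=o_P(1)$.

Restrict \eqref{eq:resid} to $S$. Since $\|g^{t'}\|_\infty\le\lambda_n$, all coordinates of $(I+E_{SS})(f^0-f^t)_S$ are $O_P(\lambda_n)$, uniformly. Therefore
\[
\|f^0-f^t\|=O_P(s_n^{1/2}\lambda_n),\qquad\|\{E(f^0-f^t)\}_S\|=o_P(s_n^{1/2}\lambda_n).
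\]
This has two consequences. First, $\|X(c^0-c^t)\|/\sqrt n=O_P(s_n^{1/2}\lambda_n)=o_P(1)$, so $\|e^t\|/\sqrt n=\sigma_0+o_P(1)$. Second, $\hat\jmath$ is uniform on a set of order $s_n$ blocks inside $S$, so
\begin{equation}\label{eq:block}
(c^0-c^t)_{[\hat\jmath]}=(X^\top e^t)_{[\hat\jmath]}/n-(X^\top e^0)_{[\hat\jmath]}/n+o_P(\lambda_n).
\end{equation}

The second term on the right of \eqref{eq:block} is $O_P(n^{-1/2})$, because $\hat\jmath$ is chosen from $(c^0,\sigma_0)$. In the first term, the part $P_tX^\top e^t/n$ has norm $O_P(n^{-1/2})$.

For the remaining part, fix $\delta>0$. Take a finite set $\mathcal N$ of unit vectors in $\Real^d$ such that $\max_{v\in\mathcal N}v^\top b\ge(1-\delta)\|b\|$ for all $b$. Placing a copy of $\mathcal N$ in each block gives a family with $\Lambda\le|\mathcal N|$. Apply Lemma~\ref{lem:both} with $t'=t$, $e=e^t/\|e^t\|$ and $z^2=2(\rho+\delta)\log p$, once for each member of $\mathcal N$ in block $\hat\jmath$. The probability bound tends to zero, since $\log n=o(\log p)$. Hence
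\[
\|(c^0-c^t)_{[\hat\jmath]}\|\le\Bigl\{\frac{(\rho+\delta)^{1/2}}{1-\delta}+o_P(1)\Bigr\}\sigma_0\sqrt2\,\lambda_n .
\]
For small $\delta$, the constant in braces is less than $x$. Then $\|c^t_{[\hat\jmath]}\|$ is at least a positive constant times $\lambda_n$, which exceeds $n^{-1/2}$. The argument applies along any sequence of times $t$, which gives uniformity.
\end{proof}

The pair $(\vt^*,\vt_t)$ is itself a stationary run. Its kernel reads all $N$ columns by product queries and draws afresh from the posterior. So Lemma~\ref{lem:persist} applies with $\rho=1$. For $x>1$ it gives
\begin{equation}\label{eq:power}
|W(\vt^*,x)\setminus\Ac(\vt_t)|=o_P(s_n).
\end{equation}
Next apply Lemma~\ref{lem:list} with $\vt_t$ in the role of the truth and $\Lc=\Ac(\vt^*)$. This is legitimate because $\vt^*$ and $\vt_t$ are independent posterior draws given the data. For $x'<1$ it yields $\Ac(\vt^*)\cap\Ac(\vt_t)\subset W(\vt_t,x')$ with probability tending to one.

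Combine this with \eqref{eq:counts} and \eqref{eq:power}, and let $x,x'\to1$. We obtain $\bar s(\vt^*)\le\{1+o_P(1)\}\bar s(\vt_t)$. By symmetry, the ratio of the two tends to one. We may therefore use $\bar s=\bar s(\vt^*)$ in \eqref{eq:counts} for each state.

\medskip\noindent\emph{Part (a).} For every $x>\rho^{1/2}$, Lemma~\ref{lem:persist} and \eqref{eq:avg} give $|\widehat S|\ge\bar s\{x^{-2a}-o_P(1)\}$. For every $x'<1$, Lemma~\ref{lem:list} gives $\widehat S\cap\Ac(\vt^*)\subset W(\vt^*,x')$ with probability tending to one. Hence
\[
\FDP\ge1-(x/x')^{2a}-o_P(1).
\]
Let $x\downarrow\rho^{1/2}$ and $x'\uparrow1$.

\medskip\noindent\emph{Part (b).} Put $\varrho=p^{\rho-1}$, and consider the following move.
\begin{itemize}
\item[1.] Form a set $\Ic$ that contains every active block, and contains each inactive block independently with probability $\varrho$.
\item[2.] If $|\Ic|>2p^\rho$, do nothing. Otherwise redraw $U$ and the rows $A_j$, $j\in\Ic$, with their local hyperparameters, from their joint conditional law given $\Ic$, the other parameters and the data.
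\end{itemize}
At stationarity, the old and new states are either equal or conditionally i.i.d., so the move is reversible. It needs only the current fitted values and the columns of $X$ in the blocks $\Ic$. This takes at most $2dp^\rho$ product queries. Let each sweep consist of this move, followed if desired by a conjugate sweep with a bounded number of queries. Then $J=p^{\rho+o(1)}$.

Fix $x_-<\rho^{1/2}<x_+$ with $x_->0$, and consider the move made from $\vt_t$. Since $|\Ac(\vt_t)|=o_P(n)$, we have $|\Ic|=p^\rho\{1+o_P(1)\}$. Let $\Gc$ be generated by $\Ic$, $B$, $\Sigma$ and the rows outside $\Ic$ with their hyperparameters. Given $\Gc$, the blocks in $\Ic$ are i.i.d. If $\pi_0$ is the prior probability of activity given $B$, their probability of activity is
\[
\pi=\frac{\pi_0}{\pi_0+\varrho(1-\pi_0)}\le\frac{\pi_0}{\varrho}.
\]
Thus $|\Ic|\pi\le2p\pi_0=o_P(n)$ whenever the redraw takes place.

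After the redraw, all later states are randomized functions of $(\Gc,X,Y)$. Apply Lemma~\ref{lem:list} with $\vt_t$ as the truth and $\Lc=\bigcup_{t'>t}\Ac(\vt_{t'})$. With probability tending to one,
\begin{equation}\label{eq:twice}
\Ac(\vt_t)\cap\Ac(\vt_{t'})\subset W(\vt_t,x_-)\qquad(0\le t<t'\le T).
\end{equation}

A selected block is active at least twice, because $\kappa(T+1)>1$. So $\widehat S\subset\bigcup_tW(\vt_t,x_-)$. For $t\ge1$, apply Lemma~\ref{lem:persist} to the reversed run. It shows that all but $o_P(s_n)$ blocks of $W(\vt_t,x_+)$ are also active at time $0$. By \eqref{eq:twice}, those blocks lie in $W(\vt_0,x_-)$. Therefore
\[
|\widehat S|\le\bar s\,\{x_-^{-2a}+T(x_-^{-2a}-x_+^{-2a})+o_P(1)\}.
\]
Letting $x_\pm\to\rho^{1/2}$ gives $|\widehat S|\le\bar s\{\rho^{-a}+o_P(1)\}$.

Finally, $T$ is fixed. By \eqref{eq:power}, for each $x>1$, all but $o_P(s_n)$ blocks of $W(\vt^*,x)$ are active in every recorded state. So $|\widehat S\cap\Ac(\vt^*)|\ge\bar s\{1-o_P(1)\}$, and $\FDP\le1-\rho^a+o_P(1)$. Part (a) supplies the matching lower bound. \qed

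\end{document}
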